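# The Number of Broken Stars in a Growing Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The star clustering algorithm of Aslam, Pelekhov and Rus repairs its cover after each vertex insertion by breaking some existing stars. We determine how many stars must be broken. Let a random graph with edge probability $d/n$ grow from $n$ to $2n$ vertices, where $d=n^\alpha$ and $0<\alpha<2/3$ is fixed. Up to polylogarithmic factors, the best on-line algorithm that maintains a correct star cover breaks
$$R=\min\{\sqrt d,\ n/d^{3/2}\}$$
stars per insertion on average. The best algorithm that knows all insertions in advance breaks $\sqrt R$. The lower bounds allow arbitrary tie-breaking and unlimited computation. At $d=\sqrt n$ the two costs are $n^{1/4}$ and $n^{1/8}$, and the on-line star algorithm takes $\tilde\Omega(n^{7/4})$ expected time on a graph with about $n^{3/2}$ edges. For $2/3\le\alpha<1$, polylogarithmically many broken stars per insertion suffice.

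## 1 Introduction

A clustering of a growing document collection should change little when one document arrives. Aslam, Pelekhov and Rus [1] cluster such a collection by covering its similarity graph with stars. In a *correct star cover* the centers are pairwise nonadjacent, and every other vertex is adjacent to a center of at least its own degree. An insertion changes degrees, so it may force some centers to be demoted. Their stars are then *broken*, and this drives the cost of the update.

The analysis in [1] uses the random graph $G_{n,p}$. It bounds the number of broken stars by the size of the whole cover, which is $O(p^{-1}\log n)$. For constant $p$ this gives a total running time nearly linear in the size of the graph. Experiments at $p=10/n$ and $p=0.2$ found only about 1.3 and 2 broken stars per insertion. One might therefore hope to prove a small bound at all densities in between.

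Work on maximal independent sets supports that hope. Censor-Hillel, Haramaty and Karnin [5] show that the greedy independent set for a random vertex order changes by at most one vertex per update in expectation, on any graph. It can be maintained in polylogarithmic expected time per edge update [4, 6]. Large changes can be forced by individual updates on specially constructed graphs [2, 5]. The size of a greedy set taken in increasing order of degree has also been analyzed on sparse random graphs [10]. We know of no earlier superconstant lower bound on the number of broken stars in a random graph.

We show that the hope fails, and that no change of algorithm restores it. Take $p=n^{\alpha-1}$ with $\alpha$ fixed, and average over the insertions that take the graph from $n$ to $2n$ vertices. Up to polylogarithmic factors, the least possible expected number of broken stars per insertion is as follows.

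| Density | On-line | All insertions known in advance |
|---|---|---|
| $0<\alpha\le 1/2$ | $n^{\alpha/2}$ | $n^{\alpha/4}$ |
| $1/2\le\alpha<2/3$ | $n^{1-3\alpha/2}$ | $n^{1/2-3\alpha/4}$ |
| $2/3\le\alpha<1$ | at most $1$ | at most $1$ |

Thus the degree condition has a polynomial price, and ignorance of the future squares that price. The value of knowing the future has been studied for a different problem, consistent submodular maximization, in [3].

Here is the intuition, with $d=np$. About one insertion in $\sqrt d$ resolves a tie between two adjacent vertices near the top of the degree order. The resulting change spreads to about $\min\{d,n/d\}$ centers. The difficulty is that many other ties exist, and an algorithm could use them to stop the spread. We show that they are too rare to do so while the change is small. Once it is large, its further growth is so likely that we can take a union bound over all ways of breaking ties.

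Two tools are borrowed. Our edge probabilities come from McKay's switching method [9]; see [7] for more general estimates of this kind. Our sets of undecided vertices are related to the influenced sets of [5].

## 2 Star Covers in the Random Graph Model

In this section we define the cost of an algorithm and collect the facts we need about random graphs.

### 2.1 The cost of maintaining a cover

Fix $0<\alpha<1$, let $n$ be large, and put
$$d=n^\alpha,\quad p=\frac dn,\quad N=\frac1p,\quad H=\frac N{\sqrt d},\quad R=\min\{\sqrt d,H\},\quad \ell=\ln n,\quad \eta=\ell^{-2}.$$
Implicit constants may depend on $\alpha$, and tildes hide powers of $\ell$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

Let $G$ be the random graph on $[2n]=\{1,\dots,2n\}$ with edge probability $p$, and let $G_m=G[[m]]$. Write $\deg_m(v)$ for the number of neighbors of $v$ in $[m]$.

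We identify a cover with its set of centers. An algorithm outputs a correct cover $S_m$ of $G_m$ for every $n\le m\le 2n$. Its *cost* is
$$\frac1n\,\mathrm E\sum_{m=n}^{2n-1}|S_m\setminus S_{m+1}|.$$
It is *on-line* if $S_m$ depends only on $G_m$ and private random bits. A *clairvoyant* algorithm may use all of $G$.

### 2.2 Degrees and edge probabilities

Fix $m\in[n,2n]$. Call an integer $k$ *central* if $|k-mp|\le2\ell\sqrt d$, and define
$$\mu_k=\frac{m}{\sqrt{2\pi mp(1-p)}}\exp\left(-\frac{(k-mp)^2}{2mp(1-p)}\right).$$
For $k-mp=O(\ell\sqrt d)$, the local de Moivre–Laplace estimate gives
$$\Pr[\mathrm{Bin}(m',p)=k']=(1+o(1))\mu_k/m \tag{1}$$
whenever $m'=(1+O(\ell^{-3}))m$ and $k'-m'p=k-mp+o(\sqrt d/\ell)$. In this range, changing $k$ by $O(\sqrt d/\ell)$ changes $\mu_k$ by a bounded factor. Changing it by $o(\sqrt d/\ell)$ changes $\mu_k$ by a factor $1+o(1)$. Also $\sum_{j\ge k}\mu_j=O(\sqrt d\,\mu_k)$ for $k\ge mp$.

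Much finer results on degree sequences are known [8], but the following will suffice.

**Lemma 2.1** *W.o.p. the following hold.*

*(a) Every $v\in[2n]$ has $|\deg_m(v)-mp|\le\ell\sqrt d$, and every independent set of $G$ has size at most $3N\ell$.*

*(b) For central $k$, the number of vertices of degree $k$ in $G_m$ lies between $\mu_k/2-\ell^8$ and $2\mu_k+\ell^8$.*

*(c) Let $k$ be central and $X\subseteq[2n]$. If at most $N\ell^2$ vertices of $G_m$ of degree at least $k$ have no neighbor in $X$, then $e^{-p|X|}\le\ell^9H/\mu_k$.*

**Proof:** Part (a) follows from Chernoff's bound and a first moment count of independent sets.

Split $[m]$ into $\lceil\ell^5\rceil$ nearly equal groups. W.o.p., for each group $Z$, all degrees in $G[Z]$ equal $p|Z|+O(\sqrt d/\ell^{3/2})$. Given such a $G[Z]$, the degrees in $G_m$ of the vertices of $Z$ are independent. By (1), each equals $k$ with probability $(1+o(1))\mu_k/m$. Applying Chernoff's bound in each group, with additive error $O(\ell^2)$, proves (b).

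For (c), fix $k$ and $X$ with $e^{-p|X|}>\ell^9H/\mu_k$. Then $|X|\le N\ell$, so some group has $|X\cap Z|\le N/\ell^4$. Condition on $G[Z]$ as above. Only $o(|Z|)$ vertices of $Z$ lie in or are adjacent to $X\cap Z$. Each of the others, independently, has no neighbor in $X$ and has degree in $[k,k+\sqrt d/\ell]$ with probability $\Omega(e^{-p|X|}\mu_k\sqrt d/(\ell m))$, by (1).

The expected number of such vertices is $\Omega(N\ell^3)$. There are therefore more than $N\ell^2$ of them, except with probability $e^{-\Omega(N\ell^3)}$. There are only $e^{O(N\ell^2)}$ choices of $k$ and $X$. □

We will condition on the degrees and then *query* pairs of vertices, revealing whether they are edges.

**Lemma 2.2** *Consider a uniformly random graph with prescribed degrees, with $(1+O(\eta))m$ vertices and all degrees $(1+O(\eta))mp$. Let $T$ be a set of $O(\eta n)$ vertices, and condition on the answers to any queries inside $T$. An unqueried pair $uv$ inside $T$ is an edge with probability at most $(1+O(\eta))p$. If $u$ and $v$ have $O(\eta d)$ known edges, the probability is also at least $(1-O(\eta))p$.*

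**Proof:** Let $\mathcal G_1$ and $\mathcal G_0$ be the consistent graphs with and without $uv$, and put $\bar d=mp$. A switching replaces edges $uv,x_1x_2,x_3x_4$ by former nonedges $vx_1,x_2x_3,x_4u$, where the $x_i$ are distinct and outside $T$. It preserves the degrees and all answers.

There are $(1+O(\eta))m\bar d$ ordered edges outside $T$, and each nonadjacency or distinctness requirement excludes $O(\bar d^2)$ of them. So each graph in $\mathcal G_1$ has $(1+O(\eta))(m\bar d)^2$ switchings.

A graph in $\mathcal G_0$ has $(1+O(\eta))m\bar d\,r$ reverse switchings, where $r$ counts the choices of distinct neighbors $x_1$ of $v$ and $x_4$ of $u$ outside $T$. Since $r\le(1+O(\eta))\bar d^2$, double counting proves the upper bound.

Now apply that upper bound within $\mathcal G_0$. Under the extra hypothesis, $u$ and $v$ have $O(\eta d)$ neighbors in $T$ on average. Hence the average of $r$ is $(1-O(\eta))\bar d^2$, which proves the lower bound. □

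## 3 Lower Bounds for All Algorithms

In this section we show that a short window of insertions forces $\tilde\Omega(N)$ changes to the cover. We assume $\alpha<2/3$, so that $H$ and $R$ are positive powers of $n$.

Let $g=0$ in the on-line case and $g=1$ in the clairvoyant case. Put
$$q=(\ell^{44}/R)^{1/(g+1)},\qquad w=\lceil qN\rceil,\qquad L=\lceil\ell^2\rceil.$$
Fix $m\in[n,2n-w]$, and let $W=\{m+1,\dots,m+w\}$ be the window.

### 3.1 Blocks and loose covers

The *level* of $v\in[m+w]$ is $a(v)=\deg_m(v)$. Choose integers $k_0>k_1\ge mp$, congruent modulo $L$, with
$$\mu_{k_0}=\Theta(H/\ell^2),\qquad \mu_{k_1}=\Theta\big(n/(\ell^3\sqrt d)\big).$$
Let $T$ be the set of vertices of level at least $k_1$, and $P$ the set of those of level at least $k_0-L$. When Lemma 2.1(a,b) holds, $|T|=O(n/\ell^3)$ and $|P\cup W|=O(\eta N)$.

Condition on all levels. Then $G_m$ is uniform with its degrees, and each $x\in W$ has a uniform set of $a(x)$ neighbors in $[m]$. These objects and the edges inside $W$ are independent. The estimates of Lemma 2.2 therefore hold for all queries inside $T$. For pairs meeting $W$ they are immediate.

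Let $\mathcal E$ be the event that Lemma 2.1(c) holds, every vertex has at most $L$ neighbors in $W$, and $G[T]$ has maximum degree at most $\eta d$. This event holds w.o.p., the last part by the upper bound in Lemma 2.2. With probability $1-o(1)$, the levels obey the bounds of Lemma 2.1(a,b) and also
$$\Pr[\mathcal E\mid\text{levels}]\ge1-\frac1n,\qquad |W\cap T|\le \frac w2,\qquad \sum_{x\in W}\frac1{\mu_{a(x)}}\le1. \tag{2}$$
All three follow from Markov's inequality. For the second, each $x\in W$ lies in $T$ with probability $o(1)$. For the third, the sum restricted to central levels has mean $O(w\ell\sqrt d/n)=o(1)$ by (1). We fix such levels until the end of the analysis of this window.

Cut the levels from $k_1$ upward into intervals of length $L$. This partitions $T$ into *blocks* $B_1,\dots,B_s$, listed from high levels to low. We start with the lowest interval lying wholly above $mp+\ell\sqrt d$, so $B_1$ is empty. A subscript $\le b$ denotes a union over indices up to $b$.

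A *loose cover* is an independent set $S\subseteq T$ such that, for $b<s$, every vertex of $B_b\setminus(S\cup W)$ has a neighbor in $S\cap B_{\le b+1}$. Every correct cover of $G_m$ restricts to a loose cover. On $\mathcal E$, so does every correct cover of $G_{m+w}$, since degrees there exceed levels by at most $L$.

### 3.2 Scanning the blocks

We study loose covers through the procedure in Figure 1, which we call a *scan*. The set $X=\bigcup X_b$ will hold centers on which covers agree, and $U=\bigcup U_b$ will hold vertices on which they may differ. Sets with index at most 1 are empty.

> For each stage $b=1,\dots,s-1$:
>
> 1. Query all pairs between $B_{b+1}$ and $X_{\le b-1}$. The vertices of $B_{b+1}$ with no such edge are *live* and form $A_{b+1}$.
> 2. Query all pairs inside $A_{b+1}$ and between $A_b$ and $A_{b+1}$. A vertex of $A_b$ is *dirty* if it lies in $W$ or has a neighbor in $A_{b-1}\cup A_b\cup A_{b+1}$. Otherwise it is *clean*.
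> 3. *Test* each clean vertex of $A_b$ by querying its pairs with $U_{\le b-2}$.
> 4. Choose disjoint $X_b,U_b\subseteq A_b$ by a fixed rule that uses only the answers so far.
>
> **Figure 1:** A scan. No pair is queried twice.

Put
$$\lambda=\ell^{12}H,\qquad K=\ell^{14}H,\qquad \tau=\ln d-13\ln\ell.$$
The scan *stops* at the end of a stage if $|U|\ge\eta N$ or at least $\tau N$ tests have been made. It *fails*, and ends at once, if $\sum_b(|A_b|-2\lambda)_+>4K$ or more than $K$ dirty vertices have been found. We also abandon it as soon as the answers rule out $\mathcal E$.

While it runs, each query finds an edge with conditional probability $(1+O(\eta))p$. Moreover each $|A_b|\le5K$, and there are at most $2N\ell$ live vertices.

**Lemma 3.1** *For any rule, the scan fails with probability at most $4e^{-4K}$. On $\mathcal E$, a scan that does not fail stops.*

**Proof:** In Step 1, every vertex of $B_{\le b}$ that is not live has a neighbor in $X_{\le b-1}$. The answers are consistent with $\mathcal E$, so Lemma 2.1(c) bounds $e^{-p|X_{\le b-1}|}$. Since $\eta p|X|=o(1)$, each $v\in B_{b+1}$ becomes live with conditional probability at most
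$$\min\{1,\ 2\ell^9H/\mu_{a(v)}\}.$$
By Lemma 2.1(b) and (2), these bounds sum to at most $\lambda$ over any block, and to at most $\lambda$ over $W$.

It follows that $\exp((|A_{b+1}|-2\lambda)_+)$ has conditional mean at most $1+e^{(e-1)\lambda-2\lambda}\le1+e^{-\lambda/4}$. The product of these bounds over all stages is at most 2. So the first kind of failure has probability at most $2e^{-4K}$.

Before a failure, the number of queries made in Step 2 is at most
$$2\sum_b|A_b|^2\le2(2\lambda\cdot2N\ell+4K\cdot5K)=o(KN).$$
Consider the number of edges found in Step 2 and the number of live vertices in $W$. Each is a sum of indicators whose conditional probabilities total $o(K)$. By Chernoff's bound, each exceeds $K/3$ with probability at most $e^{-4K}$. If neither does, at most $K$ vertices are dirty.

Finally, suppose $\mathcal E$ holds and the last stage is completed. Lemma 2.1(c) at level $k_1$ gives $e^{-p|X|}=O(\ell^{12}/d)$. So at least $|X|-K\ge\tau N$ tests have been made. □

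The next lemma says that a disagreement grows like a Yule process, by a factor of about $e$ every $N$ tests. At the end of some stage, chosen from the answers so far, designate a set $Y\subseteq U$ of size $y_0$. From then on, a vertex tested in stage $b$ joins $Y$ if it has exactly one neighbor in $U_{\le b-2}$ and that neighbor is in $Y$. We assume the rule puts all such vertices in $U_b$.

**Lemma 3.2** *Let $0\le t\le\ell$. The conditional probability that the scan makes $\lceil tN\rceil$ further tests and then has $|Y|<y_0e^t/20$ is at most $e^{-y_0/(2\ell)}$. This remains true if other pairs inside $T$ have been queried, provided none belongs to a later test.*

**Proof:** Group the tests into rounds of $\lfloor N/\ell\rfloor$, and let $y_j$ be the size of $Y$ after $j$ rounds. Two consecutive blocks account for at most $10K$ tests. So after the first $10K$ tests of round $j+1$, these $y_j$ vertices all lie in the set $U_{\le b-2}$ being queried. Each remaining test of the round enlarges $Y$ with conditional probability at least
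$$y_j(1-O(\eta))p\,(1-2p)^{\eta N}=(1-O(\eta))py_j.$$
Set $y_j=\infty$ if round $j$ is not completed, and let $\beta=1+\ell^{-1}-\ell^{-2}$. For $0<\theta\le1/\ell$,
$$\mathrm E[e^{-\theta y_{j+1}}\mid\text{past}]\le\exp\left(-\theta y_j-\frac{1-O(\eta)}{\ell}(1-e^{-\theta})y_j\right)\le e^{-\theta\beta y_j}.$$
Hence $\exp(-y_j\beta^{-j}/\ell)$ is a supermartingale, and Markov's inequality gives $\Pr[y_j\le y_0\beta^j/2]\le e^{-y_0/(2\ell)}$. Take $j=\lfloor t\ell\rfloor$. Since $\ln\beta\ge\ell^{-1}-2\ell^{-2}$, we have $\beta^j\ge e^t/10$. □

### 3.3 Large disagreements

For loose covers $S$ and $S'$, let $A_b(S,S')$ be the set of vertices of $B_b$ with no neighbor in $S\cap S'\cap B_{\le b-2}$.

**Lemma 3.3** *With probability $1-O(1/n)$, the following holds for all loose covers $S,S'$ and all $b<s$. If*
$$|A_{\le b}(S,S')|\le\tfrac12N\ln d\quad\text{and}\quad|(S\triangle S')\cap B_{\le b}|\ge K\ell^2,$$
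*then $|S\triangle S'|\ge\eta N$.*

**Proof:** Each string of $2K$ bits defines a scan that builds two sets, with intersection $X$ and symmetric difference $U$. The $i$th pair of bits says which of the sets contain the $i$th dirty vertex. A clean vertex of $A_j$ joins a set exactly when it has no neighbor in that set's part of $U_{\le j-2}$. Other vertices join neither set.

For each string, apply Lemma 3.1. Also apply Lemma 3.2, with $t=\tau-\frac12\ln d$ and with $Y=U$ at the end of the first stage where $|U|\ge K\ell^2$. The probability that $\mathcal E$ fails, or that some string meets the exceptional event of either lemma, is at most
$$1/n+4^K\big(4e^{-4K}+e^{-K\ell/2}\big)=O(1/n).$$
Assume that none of this happens.

Given $S$ and $S'$, some string builds exactly these two sets for as long as its scan runs. To see this, argue by induction on the stage. Both covers contain $X$, so their vertices are live. A clean vertex of $A_j$ can therefore have a neighbor in $S\cap B_{\le j+1}$ only inside $U_{\le j-2}$. It belongs to $S$ exactly when it has no such neighbor, and likewise for $S'$. The string supplies the memberships of the dirty vertices.

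Suppose the hypotheses hold but $|S\triangle S'|<\eta N$. Then this scan stops only after $\tau N$ tests. It reaches $|U|\ge K\ell^2$ by stage $b$, after at most $\frac12N\ln d$ tests. So it ends with
$$|U|\ge K\ell^2e^t/20=\ell^3N/20>\eta N,$$
a contradiction. □

### 3.4 Small disagreements

A *candidate* is a pair of vertices of $[m]$ whose levels lie in $[k_0,k_0+\sqrt d/\ell]$ and differ by exactly $g$. A *seed* is a candidate that is an isolated edge of $G[P\cup(W\cap T)]$. Since $P$ extends one block below $k_0$, every loose cover contains exactly one endpoint of each seed.

**Lemma 3.4** *With probability at least $1/(4\ell)$, the graph $G[T]$ has the following property. There are $b^*<s$ and at least $H/\ell^8$ seeds $\sigma$, with disjoint sets $Y_\sigma\subseteq B_{\le b^*}$ of size at least $\sqrt d/\ell^{19}$, such that all loose covers $S,S'$ satisfy:*

*(i) $|A_{\le b^*}(S,S')|\le\frac12N\ln d$;*

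*(ii) if $S$ and $S'$ contain different endpoints of $\sigma$, then $Y_\sigma\subseteq S\triangle S'$.*

**Proof:** By Lemma 2.1(b) there are $\Theta(H^2\sqrt d/\ell^5)$ candidates. By Lemma 2.2 and Chernoff's bound, $\Theta(H/\ell^5)$ of them are edges, except with probability $O(1/n)$. The expected number of these edges that are not isolated is $O(\eta H/\ell^5)$, since $|P\cup W|=O(\eta N)$. So with probability $1-O(\eta)$ there are at least $F=\lceil H/\ell^6\rceil$ seeds.

Run the scan in which $U_b$ consists of the dirty vertices of $A_b$ and the clean ones whose test finds an edge, and $X_b=A_b\setminus U_b$. Every loose cover $S$ satisfies
$$X_b\subseteq S\cap B_b\subseteq A_b. \tag{3}$$
Indeed, if $X_{\le b-1}\subseteq S$, then $S\cap B_{\le b+1}\subseteq A_{\le b+1}$. A vertex of $X_b$ lies outside $W$ and has no neighbor in $A_{\le b+1}$, so it belongs to $S$.

Put $t=\frac12\ln d-18\ln\ell$. Let $\xi_i$ be $K$ plus the number of the first $i$ tests that find an edge, held constant once the scan ends. At that point of the scan $|U|\le\xi_i$, so $\mathrm E\xi_{i+1}\le(1+(1+O(\eta))p)\,\mathrm E\xi_i$. Hence
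$$\mathrm E\,\xi_{\lceil tN\rceil}\le2Ke^t=2\eta^2N.$$
By Markov's inequality and Lemma 3.1, with probability $1-O(\eta)$ the scan makes test number $\lceil tN\rceil$ and completes the stage $b^*$ containing it. Then $|A_{\le b^*}|\le\lceil tN\rceil+6K\le\frac12N\ln d$. By (3), $A_b(S,S')\subseteq A_b$ for $b\le b^*$, which proves (i).

To follow the seeds, reveal $G[P\cup(W\cap T)]$ in advance and select the first $F$ seeds. This reveals no pair used in testing a vertex outside $P$. The endpoints of a seed are live and dirty, so they enter $U$. When the stages of $P$ are complete, only $O(\eta N)$ tests have been made. At that time let $Y_\sigma$ consist of the two endpoints of $\sigma$, and let it grow as in Lemma 3.2 through stage $b^*$.

Apply that lemma with $y_0=2$ and with $t-1$ in place of $t$. For each $i\le F$, with probability at least
$$1-e^{-1/\ell}-O(\eta)\ge1/(2\ell),$$
the $F$ seeds exist, stage $b^*$ is completed, and the $i$th seed has $|Y_\sigma|\ge e^{t-1}/10\ge\sqrt d/\ell^{19}$. So with probability at least $1/(4\ell)$, this happens for at least $F/(4\ell)\ge H/\ell^8$ seeds.

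A vertex that joins $Y_\sigma$ in stage $b$ has exactly one neighbor $y$ in $A_{\le b+1}$, and $y\in Y_\sigma$. The sets $Y_\sigma$ are therefore disjoint. Moreover, a loose cover contains the new vertex exactly when it omits $y$. Property (ii) follows by induction. □

### 3.5 The number of broken stars

**Theorem 3.5** *For fixed $0<\alpha<2/3$, every on-line algorithm has cost $\tilde\Omega(R)$, and every clairvoyant algorithm has cost $\tilde\Omega(\sqrt R)$.*

**Proof:** Condition on $G_m$, on $G[T]$ and on the algorithm's random bits, and suppose that $G[T]$ has the property in Lemma 3.4. The neighborhoods in $[m]$ of the vertices of $W\setminus T$ are still independent and uniform. There are at least $w/2$ of them.

Write each seed supplied by the lemma as $uv$, with $u\in S_m$. This labeling is fixed by our conditioning. For $g=0$, the reason is that the algorithm is on-line. For $g=1$, the endpoint of higher level has larger degree in $G_m$ than all its neighbors, so it must be $u$.

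Call the seed *overturned* if $v$ has at least $g+1$ neighbors in $W\setminus T$ and $u$ has none. In that case $\deg_{m+w}(v)>\deg_{m+w}(u)$. All other neighbors of $v$ in $G_{m+w}$ lie outside $P$, so on $\mathcal E$ their degrees are below $k_0$. Thus, on $\mathcal E$, an overturned seed has $v\in S_{m+w}$.

A seed is overturned with probability $\Theta(q^{g+1})$. Two seeds are both overturned with probability $O(q^{2g+2})$, by a union bound over the required neighbors. The expected number of overturned seeds is $\Omega(\ell^{36}H/R)$, which exceeds 1 because $R\le H$. By the Paley–Zygmund inequality, at least half the expected number are overturned with constant probability. Since $R\le\sqrt d$, their sets $Y_\sigma$ then have total size
$$\Omega(\ell^{17}H\sqrt d/R)\ge\ell^{16}H=K\ell^2.$$

Now apply Lemma 3.3 to $S_m\cap T$ and $S_{m+w}\cap T$. We obtain $|S_m\triangle S_{m+w}|\ge\eta N$ with probability $\Omega(1/\ell)-O(1/n)$. Averaging over the levels gives $\mathrm E|S_m\triangle S_{m+w}|=\Omega(N/\ell^3)$.

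Summing over $\lfloor n/w\rfloor$ disjoint windows yields
$$\mathrm E\sum_{m=n}^{2n-1}|S_m\triangle S_{m+1}|=\tilde\Omega(n/q)=\tilde\Omega\big(nR^{1/(g+1)}\big).$$
The sum is twice the number of broken stars plus $|S_{2n}|-|S_n|$. The last term is at most $2n$ and is negligible. □

The on-line star algorithm maintains a correct cover [1, Theorem 4.1], and it traverses the adjacency list of every center it demotes [1, Figure 8, lines 16–22]. W.o.p. all these lists have length at least $d/2$. This gives the following.

**Corollary 3.6** *For fixed $0<\alpha<2/3$, the on-line star algorithm takes $\tilde\Omega(ndR)$ expected time to insert the vertices of $G$, which has $\Theta(nd)$ expected edges. For $d=\sqrt n$ this time is $\tilde\Omega(n^{7/4})$.*

This is consistent with the update bound of [1, Theorem 4.3]. It shows that the nearly linear total time obtained there for constant $p$ does not extend to all densities.

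## 4 Algorithms Matching the Lower Bounds

In this section we allow any fixed $0<\alpha<1$. The *greedy set* of a vertex order takes each vertex that has no previously taken neighbor. If the order is by nonincreasing degree, the greedy set is a correct cover. Our algorithms therefore only need to break ties.

### 4.1 Comparing two tie rules

Fix $m\in[n,2n]$, a set $I\subseteq[2n]$ with $|I|\le N$, and a vertex $z\in I$. In this section $q=p|I|$. A *tie rule* linearly orders each degree class of $G_m$, so that the relative order of two vertices depends only on their names and their neighborhoods in $I$.

**Lemma 4.1** *Let $g\in\{0,1\}$. Suppose two tie rules agree on $u,v\ne z$ unless there are at least $g+1$ edges from $\{u,v\}$ to $I$, one of them to $z$. Let $S$ and $S'$ be their greedy sets in $G_m$, where the first run may be required to skip $z$. Then*
$$\mathrm E|S\triangle S'|=\tilde O(1+Rq^g).$$

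**Proof:** Condition on the degrees of $G_m$, and explore the graph as in Figure 2.

> Start with $X=U=\emptyset$ and $A=[m]$. For each degree $k$, from high to low, let $D_k$ be the set of vertices of degree $k$ still in $A$. Query all pairs inside $D_k$. For each component $Q$ of $G[D_k]$ in turn, remove $Q$ from $A$ and do the following.
>
> 1. Query the pairs between $Q$ and $U$. If there is an edge, add $Q$ to $U$ and go to the next component.
> 2. If $|Q|\ge2$, query the pairs between $Q$ and $I$.
> 3. If $z\in Q$ or the two rules order $Q$ differently, call $Q$ a *source*. Add $Q$ to $U$, and move its known neighbors in $A$ to $U$.
> 4. Otherwise add the greedy set of $G[Q]$ to $X$. Reveal the whole neighborhood of each added vertex in turn, and remove these neighbors from $A$.
>
> **Figure 2:** Exploring two greedy runs together.

Throughout, $X\subseteq S\cap S'$, and between components every vertex outside $A\cup X\cup U$ is in neither set. This holds because a component reaching Step 4 has no neighbor in $X\cup U$, while its neighbors in $A$ have lower degree. A completed exploration thus gives $S\triangle S'\subseteq U$. Note also that between components no known edge joins $U$ to $A$, and all queried pairs inside $A$ lie in the current $D_k$.

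Put $h=1+H$. We stop early if $|U|\ge\eta N$. We abandon the exploration if the degrees and answers rule out the conclusions of Lemma 2.1, or if

- (A) a vertex outside $X$ has more than $\ell^2$ known edges;
- (B) some $|D_k|$ exceeds $\ell^{10}h$; or
- (C) a component has more than $\ell$ vertices, or the graphs $G[D_k]$ have more than $\ell^{12}h$ edges in total.

Call the vertices of the sets $D_k$ *visited*. While the exploration runs, $|X|\le3N\ell$, and at most $2\ell^{12}h=o(N)$ vertices lie in components of size at least 2. So at most $4N\ell$ vertices are visited or in $U$.

Delete the vertices whose neighborhoods have been revealed. What remains of $G_m$ is uniform with its residual degrees, subject to answers about pairs of vertices that are visited or in $I$. So Lemma 2.2 applies to each query. It also applies to any $\ell^2$ specified pairs of a neighborhood about to be revealed, since we may reveal those first. Pairs with an endpoint outside $[m]$ are independent with probability $p$.

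*Abandonment is unlikely.* A vertex outside $X$ takes part in $O(N\ell)$ queries, each positive with conditional probability at most $2p$. So w.o.p. (A) does not occur.

When degree $k$ is reached, every vertex of higher degree is visited, in $U$, or adjacent to $X$. All but $o(N)$ vertices of $X$ come from one-vertex components. By Lemma 2.1(c), the number $j$ of these satisfies $e^{-pj}\le2\ell^9H/\mu_k$.

Fix a set $J$ of at most $\ell^2$ vertices of degree $k$. While $J\subseteq A$, each of those $j$ neighborhoods misses $J$ with conditional probability at most $e^{-(1-O(\eta))p|J|}$. Taking $D_k=\emptyset$ if degree $k$ is not reached, we get
$$\Pr[J\subseteq D_k]\le\min\{1,\ 3\ell^9H/\mu_k\}^{|J|}. \tag{4}$$
By Lemma 2.1(b), the factorial moment of $|D_k|$ of order $r=\lfloor\ell^2\rfloor$ is at most $(6\ell^9h)^r$. So w.o.p. (B) does not occur.

In the absence of (B), the sets $D_k$ contain $O(N\ell^{11}h)$ pairs in total. Each $G[D_k]$ is dominated by a random graph of mean degree $2p\ell^{10}h=n^{-\Omega(1)}$. Chernoff's bound and a first moment count of trees on $\lceil\ell\rceil$ vertices show that w.o.p. (C) does not occur.

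*Sources are rare.* Average (4) over the degrees, using (1). A fixed vertex is then visited with probability $\tilde O(H\sqrt d/n)=\tilde O(1/d)$. This bounds the probability of a source containing $z$. It also shows that $\tilde O(|I|/d)$ components meet $I$ in expectation.

Any other source has at least two vertices, and there are at most $\ell^{12}h$ components of that size. Consider such a component $Q\not\ni z$ when it reaches Step 2. No edge from $Q$ to $z$ is known, because $z$ enters $U$ whenever its own component is processed. So $Q$ is a source with probability at most $2\ell p$. If $Q\cap I=\emptyset$, no edge from $Q$ to $I$ is known, and the probability is at most $2\ell p(2\ell q)^g$. Since $p|I|\le1$, the number $\Sigma$ of sources satisfies
$$\mathrm E\Sigma=\tilde O(1/d+hpq^g). \tag{5}$$

*Each source has limited effect.* Let $\Phi=|U|(|A|+N)$, and set $\Phi=0$ on abandonment. Consider a component consisting of one vertex other than $z$. It enters $U$ with probability $\rho\le(1+O(\eta))p|U|=O(\eta)$.

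Otherwise it enters $X$, and each vertex of $A\setminus D_k$ is removed with probability at least $(1-O(\eta))p$. The vertex itself also leaves $A$. Since $pN=1$ and $p|D_k|\le\eta$, the mean of $|A|+N$ is multiplied by at most $1-p'$, where $p'=(1-O(\eta))p$. The new value of $\Phi$ thus has conditional mean at most
$$(|A|+N)\big(\rho(|U|+1)+(1-\rho)(1-p')|U|\big)\le(1+O(\eta p))\Phi.$$

For each of the at most $\ell^{12}h+1$ other components, Step 1 multiplies the mean of $\Phi$ by at most $1+2p\ell^2$. A source adds at most $4\ell^3n$. Each factor is known before its component is processed, and the running product $\Pi$ of the factors satisfies
$$1\le\Pi\le(1+O(\eta p))^{4N\ell}(1+2p\ell^2)^{\ell^{12}h+1}=1+o(1).$$
So $\Phi/\Pi$, minus $4\ell^3n$ times the number of sources so far, is a supermartingale. As $\Phi\ge N|U|$, the final size of $U$, counted as zero on abandonment, has mean $\tilde O(d)\,\mathrm E\Sigma$.

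Suppose now that the conclusions of Lemma 2.1 hold and the exploration is not abandoned. If $\Sigma=0$, then $S=S'$. In any case $|S\triangle S'|\le6N\ell$. Whether or not we stopped early, we also have $|S\triangle S'|\le6\ell^3|U|$. Therefore
$$\mathrm E|S\triangle S'|\le\tilde O(\min\{d,N\})\,\mathrm E\Sigma+o(1).$$
The lemma follows from (5), because $hp\min\{d,N\}\le1+R$. □

### 4.2 The on-line and clairvoyant algorithms

**Theorem 4.2** *For fixed $0<\alpha<1$, there is an on-line algorithm of cost $\tilde O(1+R)$. For fixed $0<\alpha<2/3$, there is a clairvoyant algorithm of cost $\tilde O(\sqrt R)$.*

**Proof:** Given a linear order $\prec$ on the vertices, let $\pi_m$ order $[m]$ by decreasing $\deg_m$, with ties broken by $\prec$. Let $S_m$ be its greedy set.

To analyze the insertion of $z=m+1$, let $\pi^*$ order $[m+1]$ by decreasing $\deg_m+\deg_{m+1}$, again with ties broken by $\prec$. Degrees grow by at most one, so both $\deg_m$ and $\deg_{m+1}$ are nonincreasing along $\pi^*$. Let $S^*$ be its greedy set with $z$ skipped. We compare $S_m$ with $S^*$ in $G_m$, and $S^*$ with $S_{m+1}$ in $G_{m+1}$. All three orders agree on any pair $u,v\ne z$ with no edge to $z$.

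The on-line algorithm takes $\prec$ to be the order of arrival. Lemma 4.1, with $I=\{z\}$ and $g=0$, bounds both expected differences by $\tilde O(1+R)$.

The clairvoyant algorithm cuts the insertions into windows of length $w=\lceil N/\sqrt R\rceil$, the last possibly shorter. In a window $I=(m_0,m_1]$, it lets $\prec$ sort by decreasing $\deg_{m_0}+\deg_{m_1}$ and then by name. For $m_0\le j\le m_1$, the quantity
$$\deg_{m_0}(v)+\deg_{m_1}(v)-2\deg_j(v)$$
depends only on the neighbors of $v$ in $I$. So the orders being compared are given by tie rules.

Suppose the only edge from $\{u,v\}$ to $I$ is a single edge to $z$. Then $\deg_{m_0}+\deg_{m_1}=\deg_m+\deg_{m+1}$ at both vertices, and again the three orders agree on the pair. Lemma 4.1 therefore applies with $g=1$ and $q=O(1/\sqrt R)$. It gives $\tilde O(\sqrt R)$ expected changes per insertion.

Replacing $\prec$ between windows breaks at most one whole cover, of expected size $O(N\ell)$. This adds $O(N\ell/w)=\tilde O(\sqrt R)$ per insertion. □

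Combining Theorems 3.5 and 4.2 gives the table in the introduction.

**Corollary 4.3** *For fixed $0<\alpha<2/3$, the optimal on-line cost is $\tilde\Theta(R)$ and the optimal clairvoyant cost is $\tilde\Theta(\sqrt R)$. For fixed $2/3\le\alpha<1$, both are $\tilde O(1)$.*

## 5 Conclusion

For random graphs of mean degree $n^\alpha$, with $0<\alpha<1$ fixed, keeping a star cover correct requires polynomially many broken stars per insertion exactly when $\alpha<2/3$. In that range, breaking ties by order of arrival is optimal on-line up to polylogarithmic factors, and knowing the future reduces the cost to its square root. The cost comes from the degree condition, since a maximal independent set needs only a constant expected number of changes per update [5].

We have not optimized the logarithmic factors. Our results do not cover bounded mean degree or constant $p$, the two settings of the random graph experiments in [1]. It would be interesting to know whether the on-line cost is still $d^{1/2+o(1)}$ when $d$ is a large constant.
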